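\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Constant-Factor Bi-Criteria Guarantee for $D^\ell$ Sampling of Subspaces\\ and the Optimality of Randomly Pivoted Cholesky}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
$D^\ell$ sampling selects data points one at a time, with probabilities proportional to the $\ell$th power of their distance from the current solution. If the solution is the set of selected points and $\ell=2$, this is $k$-means++. If it is their span, this is adaptive sampling for low-rank approximation, also known as randomly pivoted Cholesky. This paper shows that the constant-factor bi-criteria guarantee of the first algorithm also holds for the second. For $1\le\ell\le2$, every $\beta>1$ and every dataset, the span of $\beta k$ samples has expected cost within a constant factor of the best $k$-dimensional subspace. For $\ell=2$, a factor $1+\epsilon$ is reached with $k(1/\epsilon+\ln(1/\epsilon)+10)$ samples. This is optimal among all methods that select data points, including the leading constant as $\epsilon\to0$. Unlike in clustering, the guarantee does not extend to all exponents. For $\ell>4$, and for greedy pivoting, the number of samples needed for a constant factor is $\Theta(k\log^*k)$.
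\end{abstract}

\section{Introduction}
\label{sec:intro}

Two basic ways of summarizing $n$ data points are to fit $k$ centers and to fit a $k$-dimensional subspace. In both cases the cost is the sum of the $\ell$th powers of the distances from the points to the summary. For $\ell=2$ the first problem is $k$-means, and the second is low-rank approximation, the standard relaxation of $k$-means. One simple rule, $D^\ell$ sampling, serves both: draw a data point with probability proportional to its current cost, add it to the summary, and repeat. For centers the rule is $k$-means++ \citep{Arthur2007}. For subspaces it appeared slightly earlier as adaptive sampling \citep{DRVW2006,DV2006}. Under the name randomly pivoted Cholesky it has become a leading method for approximating kernel matrices \citep{Chen2025}.

The central question about the rule is how many samples it needs in order to compete with the best summary of size $k$. For centers, \citet{Wei2016} proved that $\beta k$ samples give a constant factor in expectation, for all $\beta>1$, all $\ell\ge1$ and all datasets, and proposed analyzing other algorithms of comparable simplicity. Later work on centers has sharpened the constants. For subspaces, even the order of growth has been unresolved. The bounds known to us either depend on the spectrum of the data or require a number of samples superlinear in $k$.

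This paper answers the question for subspaces when $1\le\ell\le2$, a range that includes least squares and its robust counterpart $\ell=1$. Theorem~\ref{thm:main} shows that $\beta k$ samples give a constant factor for every $\beta>1$. Theorem~\ref{thm:eps} shows that $O(k/\epsilon)$ samples give a factor $1+\epsilon$. For $\ell=2$ the count is $(1+o(1))k/\epsilon$ as $\epsilon\to0$, uniformly in $k$, and no way of selecting data points can do better. One consequence for clustering is that kernel $k$-means reduces to ordinary $k$-means in $O(k)$ dimensions with $O(nk)$ kernel evaluations, at an arbitrarily small constant loss.

Some restriction on $\ell$ is necessary. Theorem~\ref{thm:large} shows that $O(k\log^*k)$ samples suffice for every $\ell>2$, and that this many are needed when $\ell>4$. Both bounds include $\ell=\infty$, which is QR factorization with greedy column pivoting.

Analyses of $k$-means++ track which optimal clusters already contain a center. A subspace has no such parts, and a different method is used here. Alongside the algorithm we grow a random linear functional whose later increments vanish on the points already selected. If the cost stays far above the optimum, then the restriction of the final functional to the optimal subspace, which consists of only $k$ numbers, accurately predicts one random observation per step. A martingale argument shows that this is very unlikely to go on for many more than $k$ steps.

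Section~\ref{sec:prelim} defines the problem and collects known tools. Section~\ref{sec:results} states the results and sets them against earlier bounds. Section~\ref{sec:proofs} contains the proofs for $\ell\le2$, and Section~\ref{sec:concl} lists what remains open. The proofs for $\ell>2$ are in the appendices.

\subsection{Related Work}

For centers, \citet{Arthur2007} proved a tight $O(\log k)$ ratio with exactly $k$ samples. \citet{Aggarwal2009} obtained a constant factor with $O(k)$ samples and constant probability. The guarantee in expectation of \citet{Wei2016} was improved by \citet{Makarychev2020} and by \citet{Kaplan2026}, whose bounds are exact for metric $k$-median. \citet{Reddy2026} determined the exact ratio of $k$-means++ without oversampling.

For subspaces and $\ell=2$, \citet{DV2006} proved a ratio of $(k+1)!$ with $k$ samples, and a ratio of $1+\epsilon$ with $O(k/\epsilon+k^2\log k)$ samples drawn in adaptive batches. \citet{Chen2025} analyzed the one-at-a-time rule and gave a bound that depends logarithmically on the relative error. The best spectrum-independent bound that we know of is $O(k/\epsilon+k\sqrt{\log k})$, due to \citet{Epperly2026}. The count $O(k/\epsilon)$ is attained by more elaborate algorithms, based on volume sampling \citep{Guruswami2012} or spectral sparsification \citep{Boutsidis2014}.

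For general $\ell$, \citet{Shyamalkumar2012} showed that some $O((k/\epsilon)\log(1/\epsilon))$ data points have a near-optimal subspace in their span. \citet{Deshpande2007} found $\mathrm{poly}(k/\epsilon)$ such points by adaptive sampling. The case $\ell=\infty$ is the greedy algorithm of reduced basis methods. \citet{Binev2011} and \citet{DeVore2013} compared its error with the optimal error, known there as the Kolmogorov width, and showed that polynomial rates of decay carry over.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Definition}

The data are nonzero vectors $x_1,\dots,x_n\in\R^d$, and $|\cdot|$ is the Euclidean norm. For an exponent $\ell\ge1$, the cost of a linear subspace $V$ is
\[
\phi(V)=\sum_{i=1}^n\dist(x_i,V)^\ell .
\]
Given $1\le k\le d$, let $W$ be a $k$-dimensional subspace of minimum cost $\phi^*$. Write $x_i=a_i+b_i$ with $a_i\in W$ and $b_i\perp W$, so that $\phi^*=\sum_i|b_i|^\ell$. If $\phi^*>0$, the $a_i$ span $W$, since otherwise a spare dimension could be used to lower the cost. For $\ell=2$ we take $W$ to be spanned by $k$ leading eigenvectors of $\sum_ix_ix_i^T$, which gives
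\begin{equation}\label{eqn:orth}
\sum_i a_ib_i^T=0\qquad(\ell=2).
\end{equation}

\subsection{$D^\ell$ Sampling Algorithm}

Algorithm~\ref{alg} builds subspaces $V_0\subset V_1\subset\cdots$. We write $\Pi_j$ for the orthogonal projection onto $V_j^\perp$, and $\phi_j=\phi(V_j)$. If the cost reaches zero, the algorithm halts and the subspace stays fixed.

\begin{algorithm}[ht]
\caption{$D^\ell$ Sampling for Subspaces}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Vectors $x_1,\dots,x_n$, number of samples $t$
\STATE Set $V_0=\{0\}$.
\FOR{$j=1$ {\bfseries to} $t$}
\STATE Draw an index $i_j$ from the distribution $p_j(i)=|\Pi_{j-1}x_i|^\ell/\phi_{j-1}$.
\STATE Set $V_j=V_{j-1}+\spn(x_{i_j})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

After step $j$, the rest of the run is Algorithm~\ref{alg} applied to the residuals $\Pi_jx_i$. Their optimal cost is at most $\phi^*$, as the subspace $\Pi_jW$ shows. We call this the \emph{restart property}.

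To compare exponents, put $\err_t=(\E\phi_t)^{1/\ell}$ and $\err^*=(\phi^*)^{1/\ell}$. For $\ell=\infty$ the algorithm selects a farthest point, $\err_t=\max_i\dist(x_i,V_t)$, and $\err^*$ is the least such maximum over $k$-dimensional subspaces.

Suppose $\ell=2$ and the data are given only through their Gram matrix $\mathsf K$. The Gram matrix of the residuals is then the Schur complement of $\mathsf K$ with respect to the selected indices. Its diagonal gives the sampling weights, and its trace is $\phi_j$. In this form Algorithm~\ref{alg} is randomly pivoted Cholesky. It reads at most $(t+1)n$ entries of $\mathsf K$ and uses $O(nt^2)$ further operations \citep{Chen2025}.

\subsection{Existing Lemmas}

The first lemma is a crude bound for $t=k$. It follows from a rotation argument of the kind used by \citet{Shyamalkumar2012}, which we include for completeness.

\begin{lemma}\label{lem:crude}
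For $1\le\ell\le\infty$ we have $\err_k\le2^k\err^*$.
\end{lemma}
\begin{proof}
Let $x=a+b$ be the first selected point. Let $\hat a\in W$ be a unit vector parallel to $a$ (arbitrary if $a=0$), and put $W'=\spn(x)+(W\cap\hat a^\perp)$. Since $\dist(\hat a,\spn(x))=|b|/|x|$,
\[
\dist(x_i,W')\le|b_i|+|x_i|\,|b|/|x| .
\]
For finite $\ell$ we have $\E(|b|/|x|)^\ell=\phi^*/\phi_0$, so Minkowski's inequality gives $\E\phi(W')\le2^\ell\phi^*$. For $\ell=\infty$ the right side of the display is at most $2\err^*$. The subspace $\Pi_1W'$ has dimension at most $k-1$, and its distance to $\Pi_1x_i$ is $\dist(x_i,W')$. Induction on $k$ finishes the proof.
\end{proof}

The next lemma is standard \citep{Samorodnitsky1994}. Stable laws exist only for $\ell\le2$, and this is the source of the restriction in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:stable}
Let $S$ be standard normal if $\ell=2$, and let $S$ have characteristic function $e^{-|u|^\ell}$ if $1\le\ell<2$. There is a distribution on $\R^d$ such that, for independent samples $Z_s$ from it and fixed vectors $v_s$, the sum $\sum_s\ip{Z_s}{v_s}$ is distributed as $(\sum_s|v_s|^\ell)^{1/\ell}S$. For $1\le\ell<2$, the density of $S$ is at most $\Gamma(1+1/\ell)/\pi<1/2$, and
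\[
\E|S|^{1/2}=\sqrt2\,\Gamma\bigl(1-\tfrac1{2\ell}\bigr)\big/\Gamma\bigl(\tfrac12\bigr)\le\sqrt2 .
\]
\end{lemma}

The last lemma combines the change of basis of \citet{Lewis1978} with the geometric Brascamp--Lieb inequality of \citet{Ball1989}. For $\ell=2$ only part (a) is needed, and it is ordinary whitening.

\begin{lemma}\label{lem:lewis}
Let $1\le\ell<\infty$ and let $a_1,\dots,a_n$ span a $k$-dimensional space $W$.
\begin{enumerate}
\item[(a)] There are an invertible linear map $T:W\to\R^k$, weights $w_i\ge0$ and unit vectors $y_i$ such that $Ta_i=w_i^{1/\ell}y_i$ and $\sum_iw_iy_iy_i^T=I$. In particular $\sum_iw_i=k$.
\item[(b)] For every probability density $h$ on $\R$, we have $\int_{\R^k}\prod_ih(\ip{\theta}{y_i})^{w_i}\,d\theta\le1$.
\end{enumerate}
\end{lemma}

\section{Main Results}
\label{sec:results}

All upper bounds below hold for every dataset. The first is the constant-factor bi-criteria guarantee.

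\begin{theorem}\label{thm:main}
Let $\beta>1$ and $t\ge\beta k$, and put $\delta=1-1/\beta$.
\begin{enumerate}
\item[(a)] If $\ell=2$, then $\E\phi_t\le3\cdot45^{1/\delta}\phi^*$. Moreover, for every $\lambda\ge1$,
\[
\Prob\bigl[\phi_t>\lambda\,45^{1/\delta}\phi^*\bigr]\le\lambda^{-(t+1-k)/2}.
\]
\item[(b)] If $1\le\ell<2$, then $\E\phi_t\le2(c/\delta)^{4/\delta}\phi^*$ for an absolute constant $c$.
\end{enumerate}
\end{theorem}

These constants are large, but only their logarithms enter the number of samples needed for a factor close to one.

\begin{theorem}\label{thm:eps}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] If $\ell=2$ and $t\ge k\bigl(1/\epsilon+\ln(1/\epsilon)+10\bigr)$, then $\E\phi_t\le(1+\epsilon)\phi^*$. The same bound holds for the best subspace of $V_t$ of dimension at most $k$.
\item[(b)] If $1\le\ell<2$ and $t\ge(2k/\ell)\bigl(1/\epsilon+\ln(1/\epsilon)+c'\bigr)$, where $c'$ is an absolute constant, then $\E\phi_t\le(1+\epsilon)\phi^*$.
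\end{enumerate}
\end{theorem}

Every real positive semidefinite matrix is a Gram matrix, so part (a) has the following matrix form.

\begin{corollary}\label{cor:rpc}
Let $\mathsf K$ be a real positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. After $t\ge k(1/\epsilon+\ln(1/\epsilon)+10)$ steps, randomly pivoted Cholesky returns a matrix $\widehat{\mathsf K}\preceq\mathsf K$ with
\[
\E\tr(\mathsf K-\widehat{\mathsf K})\le(1+\epsilon)\sum_{i>k}\lambda_i .
\]
\end{corollary}

The sampled subspace also preserves the $k$-means objective.

\begin{corollary}\label{cor:kmeans}
Let $\ell=2$, $0<\epsilon\le1$ and $t\ge11k+(k/\epsilon)\ln(1/\epsilon)$. Project the data onto $V_t$ and take any $\alpha$-approximate $k$-means partition of the projections. The expected $k$-means cost of this partition on the original data is at most $\alpha+4\epsilon$ times the optimum.
\end{corollary}

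The last result concerns larger exponents. Here $\log^*k$ is the number of times that $\ln$ must be applied to $k$ to reach a value at most $1$.

\begin{theorem}\label{thm:large}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that $\err_t\le200\,\err^*$ whenever $2<\ell\le\infty$, $k\ge2$ and $t\ge Ck\log^*k$.
\item[(b)] Let $4<\ell\le\infty$ and $A\ge1$. For every sufficiently large $k$ there is a dataset on which $\err_t>A\,\err^*$ for all $t\le\frac1{24}k\log^*k$.
\end{enumerate}
\end{theorem}

\subsection{Comparisons to Existing Results}

For $\ell=2$, the numbers of samples sufficient for a factor $1+\epsilon$ compare as follows.
\begin{center}
\begin{tabular}{ll}
\hline
\citet{DV2006}, in batches & $O(k/\epsilon+k^2\log k)$\\
\citet{Chen2025} & $k/\epsilon+k\ln(1/\epsilon)+k\ln(\phi_0/\phi^*)$\\
\citet{Epperly2026} & $O(k/\epsilon+k\sqrt{\log k})$\\
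Theorem~\ref{thm:eps} & $k/\epsilon+k\ln(1/\epsilon)+10k$\\
\hline
\end{tabular}
\end{center}
The ratio $\phi_0/\phi^*$ is unbounded, and it is largest exactly when a low-rank approximation is most accurate. None of the first three bounds gives a constant factor with $O(k)$ samples. In the other direction, there are datasets on which every choice of $t$ points has ratio at least $1+k/t-o(1)$ as $n\to\infty$ \citep{Guruswami2012}. The term $k/\epsilon$ is therefore unavoidable.

Theorem~\ref{thm:main} has the same form as the theorem of \citet{Wei2016} for centers, with two differences. Wei's factor grows only like $1/(\beta-1)$ as $\beta\to1$. His theorem also holds for every finite $\ell\ge1$, which Theorem~\ref{thm:large}(b) rules out for subspaces.

For kernel $k$-means, Corollary~\ref{cor:kmeans} uses $O((nk/\epsilon)\log(2/\epsilon))$ kernel evaluations. Recursive leverage score sampling \citep{Musco2017} has $\log(k/\epsilon)$ in place of $\log(2/\epsilon)$. The known lower bound is $\Omega(nk/\epsilon)$ \citep{Fernandez2019}.

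\section{Proofs}
\label{sec:proofs}

If $\phi^*=0$, the data span at most $k$ dimensions and $\phi_k=0$. We may therefore scale the data so that $\phi^*=1$. The core of the analysis is the following tail bound.

\begin{lemma}\label{lem:key}
Let $m>k$ be an integer and let $L\ge1$. If $\ell=2$, then
\begin{equation}\label{eqn:key2}
\Prob[\phi_{m-1}\ge L]\le(16e/L)^{m/2}(1+L)^{k/2}.
\end{equation}
If $1\le\ell<2$, then for every $0<\gamma<1$,
\begin{equation}\label{eqn:keyl}
\Prob[\phi_{m-1}\ge L]\le\Bigl(\frac{4e^{11}}{1-\gamma}\Bigr)^mL^{-(\gamma m-k)/\ell}.
\end{equation}
\end{lemma}

Section~\ref{sec:key} proves the lemma. Sections~\ref{sec:pfmain}--\ref{sec:pfkmeans} deduce Theorems~\ref{thm:main} and~\ref{thm:eps} and Corollary~\ref{cor:kmeans}.

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

We construct a nonnegative random variable $Y$ of mean at most one, and show that its conditional mean is large on every run with $\phi_{m-1}\ge L$. Averaging martingales against a prior is the method of mixtures \citep{Robbins1970}, and bounding the average through a Gaussian perturbation is familiar from PAC-Bayesian analysis \citep{Catoni2007}. The ingredient specific to $D^\ell$ sampling is the process $\xi_j$ below.

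\subsubsection{An auxiliary process and a martingale}

Let $Z_1,\dots,Z_m$ be as in Lemma~\ref{lem:stable} and independent of the algorithm. Define
\[
\xi_0=0,\qquad \xi_j=\xi_{j-1}+\phi_{j-1}^{-1/\ell}\,\Pi_{j-1}Z_j .
\]
Take $T$, $w_i$ and $y_i$ from Lemma~\ref{lem:lewis}, and define positive, non-random scales $\rho$ and $\sigma_i$ by
\begin{equation}\label{eqn:scales}
\rho^\ell=\frac m{kL},\qquad \sigma_i^\ell=\rho^\ell w_i+\frac mL|b_i|^\ell,\qquad\text{so that}\qquad\sum_i\sigma_i^\ell=\frac{2m}L .
\end{equation}
Two functions will be chosen later: a score $f:\R\to(0,1]$, and a bounded prior $\mu:\R^k\to(0,\infty)$ with $\int\mu\le1$.

A vector $\theta\in\R^k$ is regarded as predicting the value $\ip{\theta}{Ta_i}$ for $\ip{\xi_j}{a_i}$. Its score at step $j$ is
\[
F_j(\theta)=f\left(\frac{\ip{\theta}{Ta_{i_j}}-\ip{\xi_j}{a_{i_j}}}{\sigma_{i_j}}\right).
\]
For fixed $\theta$, the conditional mean of $F_j(\theta)$ given $(i_s,Z_s)_{s<j}$ is
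\begin{equation}\label{eqn:G}
G_j(\theta)=\sum_ip_j(i)\,\E_{Z'}f\left(\frac{\ip{\theta}{Ta_i}-\ip{\xi_{j-1}}{a_i}-\phi_{j-1}^{-1/\ell}\ip{\Pi_{j-1}Z'}{a_i}}{\sigma_i}\right),
\end{equation}
where $Z'$ is an independent copy of $Z_j$. Put $F_j=G_j=1$ if the algorithm halts before step $j$. For each fixed $\theta$, the partial products of $F_j(\theta)/G_j(\theta)$ form a martingale of mean one. Hence
\[
Y=\int_{\R^k}\prod_{j=1}^m\frac{F_j(\theta)}{G_j(\theta)}\,\mu(\theta)\,d\theta
\qquad\text{satisfies}\qquad \E Y\le1 .
\]

Call a run $\omega=(i_1,\dots,i_m)$ \emph{bad} if $\phi_{m-1}\ge L$, and write $\E_\omega$ for expectation conditional on $\omega$. This conditioning fixes all $\Pi_j$, $\phi_j$ and $p_j$, and it does not change the joint law of the $Z_j$. Let $\bar\xi\in\R^k$ be the vector with $\ip{\bar\xi}{Ta}=\ip{\xi_m}{a}$ for all $a\in W$. Let $g$ be an independent standard normal vector in $\R^k$, let $q$ be the density of $\rho g$, and put
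\[
\Theta=\bar\xi+\rho g .
\]

\begin{lemma}\label{lem:mix}
Suppose that every bad run $\omega$ satisfies
\[
\max_j\E_\omega\bigl[-\ln F_j(\Theta)\bigr]\le c_F,\qquad
\frac1m\sum_{j=1}^m\E_\omega G_j(\Theta)\le c_G,\qquad
\E_\omega\ln\frac{q(\rho g)}{\mu(\Theta)}\le c_\mu .
\]
Then $\Prob[\phi_{m-1}\ge L]\le(e^{c_F}c_G)^me^{c_\mu}$.
\end{lemma}
\begin{proof}
Given $\omega$ and the $Z_j$, the vector $\Theta$ has density $q(\,\cdot-\bar\xi)$. Writing the integral in $Y$ as an expectation over $\Theta$ gives
\[
\E_\omega Y=\E_\omega\Biggl[\frac{\mu(\Theta)}{q(\rho g)}\prod_{j=1}^m\frac{F_j(\Theta)}{G_j(\Theta)}\Biggr].
\]
Concavity of the logarithm gives $\sum_j\E_\omega\ln G_j(\Theta)\le m\ln c_G$. By Jensen's inequality, $\E_\omega Y\ge\exp(-c_\mu-mc_F-m\ln c_G)$ for every bad run. The claim now follows from $Y\ge0$ and $\E Y\le1$.
\end{proof}

\subsubsection{Properties of a bad run}

Fix a bad run, so that $\phi_{s-1}\ge L$ for all $s\le m$. For $1\le j\le m+1$ define
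\[
N_j(v)=\Biggl(\sum_{s=j}^m\frac{|\Pi_{s-1}v|^\ell}{\phi_{s-1}}\Biggr)^{1/\ell},\qquad
Q_j(i)=N_j(x_i)^\ell=\sum_{s=j}^mp_s(i).
\]
Each $N_j$ is a seminorm, and $\sum_iQ_1(i)=m$. By Lemma~\ref{lem:stable}, $\ip{\xi_m-\xi_{j-1}}{v}$ is distributed as $N_j(v)S$. Since the run is bad,
\begin{equation}\label{eqn:noise}
N_j(b_i)^\ell\le\frac mL|b_i|^\ell\le\sigma_i^\ell .
\end{equation}

\emph{The selected point is predicted well.} Let $i=i_j$. Then $\Pi_sx_i=0$ for $s\ge j$, so $N_{j+1}(x_i)=0$ and $N_{j+1}(a_i)=N_{j+1}(b_i)$. The numerator of the argument of $f$ in $F_j(\Theta)$ is $\ip{\xi_m-\xi_j}{a_i}+\rho\ip{g}{Ta_i}$. By \eqref{eqn:scales} and \eqref{eqn:noise}, the argument is therefore distributed as
\begin{equation}\label{eqn:selected}
sS+s'g_1\qquad\text{for some $s,s'\ge0$ with $s^\ell+(s')^\ell\le1$},
\end{equation}
where $g_1$ is standard normal and independent of $S$.

\emph{A freshly drawn point is predicted badly.} For any $i$, the numerator in \eqref{eqn:G} at $\theta=\Theta$ is $\ip{\xi_m-\xi_{j-1}}{a_i}$ plus terms that depend only on $g$ and $Z'$. Hence
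\begin{equation}\label{eqn:fresh}
\E_\omega G_j(\Theta)\le\sum_ip_j(i)\sup_{u\in\R}\E f\Bigl(\frac{N_j(a_i)}{\sigma_i}S+u\Bigr).
\end{equation}
The triangle inequality and \eqref{eqn:noise} bound the scale from below in terms of the sampling probability that point $i$ has yet to receive:
\begin{equation}\label{eqn:triangle}
N_j(a_i)+\sigma_i\ge Q_j(i)^{1/\ell}.
\end{equation}
This remaining probability cannot be small too often. Indeed, $p_j(i)=Q_j(i)-Q_{j+1}(i)$, so for $0<\eta<1$,
\[
\sum_jp_j(i)\,Q_j(i)^{-\eta}\le\int_0^{Q_1(i)}u^{-\eta}\,du=\frac{Q_1(i)^{1-\eta}}{1-\eta}.
\]
Here and below, terms with $p_j(i)=0$ are omitted. H\"older's inequality and \eqref{eqn:scales} then give
\begin{equation}\label{eqn:amortize}
\frac1m\sum_{j,i}p_j(i)\Bigl(\frac{\sigma_i^\ell}{Q_j(i)}\Bigr)^\eta
\le\frac{(2m/L)^\eta\,m^{1-\eta}}{m(1-\eta)}=\frac{(2/L)^\eta}{1-\eta}.
\end{equation}

\subsubsection{The case $\ell=2$}

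Take $f(u)=e^{-u^2/2}$. Let $\mu$ be the centered normal density with covariance $R^2I$, where $R^2=(1+L)\rho^2$. By \eqref{eqn:selected} we may take $c_F=1/2$.

A Gaussian integral shows that $\E f(sS+u)\le(1+s^2)^{-1/2}$. By \eqref{eqn:triangle}, the supremum in \eqref{eqn:fresh} is thus at most
\[
\frac{\sigma_i}{\sqrt{\sigma_i^2+N_j(a_i)^2}}\le\frac{\sqrt2\,\sigma_i}{\sqrt{Q_j(i)}} .
\]
Applying \eqref{eqn:amortize} with $\eta=1/2$, we may take $c_G=4/\sqrt L$.

Finally, \eqref{eqn:orth} implies $\sum_i|\Pi_sa_i|^2\le\phi_s$ for each $s$. Since $\sum_i(Ta_i)(Ta_i)^T=I$,
\[
\E_\omega|\bar\xi|^2=\sum_i\E_\omega\ip{\xi_m}{a_i}^2=\sum_iN_1(a_i)^2\le m=kL\rho^2 .
\]
Thus $\E_\omega|\Theta|^2\le kR^2$, and
\[
\E_\omega\ln\frac{q(\rho g)}{\mu(\Theta)}=\frac k2\ln\frac{R^2}{\rho^2}-\frac k2+\frac{\E_\omega|\Theta|^2}{2R^2}\le\frac k2\ln(1+L).
\]
With this value of $c_\mu$, Lemma~\ref{lem:mix} gives \eqref{eqn:key2}.

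\subsubsection{The case $1\le\ell<2$}

Now $S$ has heavy tails, so we choose
\[
f(u)=(1+|u|)^{-2},\qquad
\mu(\theta)=\prod_i\left(\frac{f(\ip{\theta}{y_i}/R)}{2R}\right)^{w_i},\qquad R=L^{1/\ell}\rho=(m/k)^{1/\ell}.
\]
Since $\int f=2$, Lemma~\ref{lem:lewis}(b) gives $\int\mu\le1$. We have $\ln(1+|u|)\le|u|^{1/2}$, so Lemma~\ref{lem:stable} shows that for all $s,s'\ge0$,
\begin{equation}\label{eqn:logmoment}
\E\bigl[-\ln f(sS+s'g_1)\bigr]\le2\bigl(\sqrt{2s}+\sqrt{s'}\bigr).
\end{equation}
By \eqref{eqn:selected} we may take $c_F=5$.

The density bound in Lemma~\ref{lem:stable} gives $\E f(sS+u)\le\min\{1,1/s\}$. By \eqref{eqn:triangle}, the supremum in \eqref{eqn:fresh} is at most
\[
\min\Bigl\{1,\frac{2\sigma_i}{Q_j(i)^{1/\ell}}\Bigr\}\le2\Bigl(\frac{\sigma_i^\ell}{Q_j(i)}\Bigr)^{\gamma/\ell}.
\]
Applying \eqref{eqn:amortize} with $\eta=\gamma/\ell$, we may take $c_G=4L^{-\gamma/\ell}/(1-\gamma)$.

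For $w_i>0$, the variable $\ip{\Theta}{y_i}/R$ is distributed as $s_iS+(\rho/R)g_1$, where $s_i=N_1(a_i)/(Rw_i^{1/\ell})$ and $\rho/R\le1$. Both $\sum_iN_1(x_i)^\ell$ and $\sum_iN_1(b_i)^\ell$ are at most $m$. Minkowski's inequality therefore gives $\sum_iw_is_i^\ell\le2^\ell k$, and Jensen's inequality gives $\sum_iw_i\sqrt{s_i}\le\sqrt2\,k$. By \eqref{eqn:logmoment},
\[
\E_\omega[-\ln\mu(\Theta)]\le k\ln(2R)+6k .
\]
Also $\E\ln q(\rho g)=-\frac k2\ln(2\pi e\rho^2)\le-k\ln(2\rho)$. So we may take $c_\mu=(k/\ell)\ln L+6k$. Lemma~\ref{lem:mix} and $k\le m$ now give \eqref{eqn:keyl}. $\hfill\qed$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pfmain}

Put $m=t+1$, so that $m-k\ge\delta m$. We use the fact that a tail bound $\Prob[\phi_t\ge\lambda L_0]\le\lambda^{-r}$ for all $\lambda\ge1$, with $r>1$, integrates to $\E\phi_t\le L_0\,r/(r-1)$.

(a) Let $L_0=45^{1/\delta}$ and $L=\lambda L_0$. Since $L\ge45$, we have $16e(1+1/L)<45$. So \eqref{eqn:key2} gives
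\[
\Prob[\phi_t\ge L]\le45^{m/2}L^{-(m-k)/2}\le\lambda^{-(m-k)/2}.
\]
If $t\ge k+2$, the exponent $r=(m-k)/2$ is at least $3/2$, and $\E\phi_t\le3L_0$. Otherwise $t=k+1$ and $1/\delta\ge k+1$. In that case Lemma~\ref{lem:crude} gives $\E\phi_t\le4^k\le L_0$.

(b) Take $\gamma=1-\delta/2$, so that $(\gamma m-k)/\ell\ge\delta m/4$. With $L_0=(8e^{11}/\delta)^{4/\delta}$, inequality \eqref{eqn:keyl} gives $\Prob[\phi_t\ge\lambda L_0]\le\lambda^{-\delta m/4}$. If $\delta m\ge8$, then $\E\phi_t\le2L_0$. Otherwise $k<8/\delta$, and Lemma~\ref{lem:crude} gives $\E\phi_t\le4^k\le L_0$. $\hfill\qed$

\subsection{Proof of Theorem~\ref{thm:eps}}
\label{sec:pfeps}

Once the cost is within a constant factor, a one-step recursion finishes the job. For $\ell=2$ the recursion is essentially that of \citet{Chen2025}.

Condition on the first $j$ steps, and assume $\phi_j>0$. Let $u_i$ be the unit vector along $\Pi_jx_i$, ignoring zero residuals, and put
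\[
M_j=\sum_i|\Pi_jx_i|^\ell\,u_iu_i^T .
\]
Then $\tr M_j=\phi_j$. The next step removes the direction $u=u_{i_{j+1}}$, which satisfies
\begin{equation}\label{eqn:direction}
\E\,uu^T=M_j/\phi_j .
\end{equation}

For $\ell=2$, let $H_j=\Pi_j(\sum_ia_ia_i^T)\Pi_j$ and $h_j=\tr H_j$. By \eqref{eqn:orth}, we have $H_j\preceq M_j$ and $h_j\le\phi_j\le1+h_j$. The subspace $(I-\Pi_j)W$ of $V_j$ has dimension at most $k$, and its cost is at most $\sum_i|b_i+\Pi_ja_i|^2=1+h_j$, again by \eqref{eqn:orth}. It is therefore enough to show $\E h_t\le\epsilon$. The matrix $H_j$ has rank at most $k$, so by \eqref{eqn:direction} the conditional expected decrease of $h_j$ is
\[
\frac{\tr(H_jM_j)}{\phi_j}\ge\frac{\tr H_j^2}{1+h_j}\ge\frac{h_j^2}{k(1+h_j)}.
\]

For $1\le\ell<2$, put $h_j=\phi_j-1$ instead. For $s\in[0,1]$ we have $\frac\ell2s\le1-(1-s)^{\ell/2}\le s$. The first inequality gives $\phi_j-\phi_{j+1}\ge\frac\ell2u^TM_ju$, whose conditional mean is $\frac\ell2\tr(M_j^2)/\phi_j$. If $P$ is the orthogonal projection onto $\Pi_jW$, the second inequality gives
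\[
1\ge\sum_i|\Pi_jx_i|^\ell\bigl(1-|Pu_i|^2\bigr)^{\ell/2}\ge\phi_j-\tr(PM_j)\ge\phi_j-\sqrt{k\tr M_j^2}.
\]

In both cases, $h_j$ decreases in conditional expectation by at least $\chi(h_j)/\kappa$, where $\kappa=2k/\ell$, $\chi(z)=z_+^2/(1+z_+)$ and $z_+=\max\{z,0\}$. This also holds trivially when $\phi_j=0$. The function $\chi$ is convex, so $z_j=\E h_j$ satisfies
\[
z_{j+1}\le z_j-\chi(z_j)/\kappa .
\]
On $(0,\infty)$, the function $\Psi(z)=1/z-\ln z$ is convex and decreasing, with $\Psi'=-1/\chi$. Hence $\Psi(z_{j+1})\ge\Psi(z_j)+1/\kappa$ as long as $z_{j+1}>0$. If $t\ge3k$ and $z_t>\epsilon$, it follows that
\[
t-3k\le\kappa\bigl(\Psi(z_t)-\Psi(z_{3k})\bigr)<\kappa\bigl(1/\epsilon+\ln(1/\epsilon)+\ln z_{3k}\bigr).
\]
By Theorem~\ref{thm:main} with $\beta=3$, the quantity $z_{3k}\le\E\phi_{3k}$ is bounded by an absolute constant. For $\ell=2$ that constant is $3\cdot45^{3/2}<e^7$. So $z_t\le\epsilon$ for the stated values of $t$. $\hfill\qed$

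\subsection{Proof of Corollary~\ref{cor:kmeans}}
\label{sec:pfkmeans}

Theorem~\ref{thm:eps} with $\epsilon=1$ gives $\E\phi_{11k}\le2$. Condition on the first $11k$ steps, and put $\tau=\epsilon\phi_{11k}/k$ and $\zeta(s)=(s-\tau)_+$. We have $M_{j+1}=(I-uu^T)M_j(I-uu^T)$. Let $v$ range over an orthonormal eigenbasis of $M_{j+1}$ in $u^\perp$. Convexity of $\zeta$ gives
\[
\tr\zeta(M_{j+1})=\sum_v\zeta(v^TM_jv)\le\sum_vv^T\zeta(M_j)v=\tr\zeta(M_j)-u^T\zeta(M_j)u .
\]
By \eqref{eqn:direction} and $s\zeta(s)\ge\tau\zeta(s)$, each further step multiplies $\E\tr\zeta(M_j)$ by at most $1-\epsilon/k$. Thus $\E\tr\zeta(M_t)\le\epsilon\phi_{11k}$. The sum $\Lambda$ of the $k$ largest eigenvalues of $M_t$ is at most $k\tau+\tr\zeta(M_t)$. Removing the conditioning gives $\E\Lambda\le4\epsilon$.

The $k$-means cost of a partition is the sum of its cost on the projections and its cost on the residuals. The latter is at most $\phi_t$, as one sees by placing all centers at the origin. It is at least $\phi_t-\Lambda$, because $k$ centroids span at most $k$ dimensions. So an $\alpha$-approximate partition of the projections has total cost at most $\alpha\,\mathrm{OPT}+\Lambda$, where $\mathrm{OPT}$ is the optimal $k$-means cost. Finally, $\mathrm{OPT}\ge\phi^*=1$. $\hfill\qed$

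\section{Conclusion and Future Work}
\label{sec:concl}

For $1\le\ell\le2$, any constant rate of oversampling makes $D^\ell$ sampling a constant-factor approximation for subspaces, just as it does for centers. For $\ell=2$, the unmodified algorithm needs asymptotically no more points than the best possible selection method does in the worst case. For $\ell>4$, an extra factor of $\log^*k$ samples is both necessary and sufficient.

Two questions are not settled here. For $2<\ell\le4$ we have only the upper bound $O(k\log^*k)$, so the exponent at which linear oversampling stops working is known only to lie between $2$ and $4$. In addition, the factor in Theorem~\ref{thm:main}(a) is exponential in $1/(\beta-1)$, and we do not know whether it can be made polynomial.

\appendix

\section{Proof of Theorem~\ref{thm:large}(a)}

We show that every $2k$ steps replace the approximation ratio by a constant times its logarithm. As in \citet{DeVore2013}, the argument compares two estimates of a determinant. The logarithm comes from rescaling the rows of the matrix. The columns are rescaled as well, to handle the random choices.

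\paragraph{One round.} Let $2<\ell<\infty$ and $m=2k$, and consider any dataset with $\phi^*\le1$. Put $\psi_j=\phi_{j-1}^{2/\ell}$ and
\[
\nu_j(i)=|b_i|^\ell+p_1(i)+\frac1m\sum_{s\le j}p_s(i),\qquad X=\prod_{j=1}^m\frac{\nu_j(i_j)}{p_j(i_j)},
\]
with $X=0$ if the algorithm halts early. The weights $\nu_j$ are determined before step $j$ and sum to at most $3$. Hence $\E X\le3^m$.

Consider a run with $\psi_m\ge1$, and let $v_j=x_{i_j}/\nu_j(i_j)^{1/\ell}$. The three terms of $\nu_j$ give, in turn,
\begin{equation}\label{eqn:columns}
\dist(v_j,W)\le1,\qquad |v_j|^2\le\psi_1,\qquad \frac1m\sum_{s=1}^m\frac{|\Pi_{s-1}v_j|^2}{\psi_s}\le1 .
\end{equation}
For the last inequality, note that the terms with $s>j$ vanish. The average of the $(\ell/2)$th powers of the terms is therefore at most $1$, and the power mean inequality applies.

Let $U$ be the $m\times m$ triangular matrix whose columns are the $v_j$, written in their Gram--Schmidt basis. Then $(\det U)^2=X^{-2/\ell}\prod_j\psi_j$. In this basis of $V_m$, the operator
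\[
B=\frac m{\psi_1}I+\sum_{s=1}^m\frac{\Pi_{s-1}}{\psi_s}
\]
is diagonal with entries $c_1\le\dots\le c_m$, where $c_0=m/\psi_1$ and $c_s=c_{s-1}+1/\psi_s$. Note that $c_m\le2m/\psi_m$.

By \eqref{eqn:columns}, the squared singular values of $B^{1/2}U$ sum to at most $2m^2$. Projecting $W$ onto $V_m$ shows that $U$ is within Frobenius distance $\sqrt m$ of a matrix of rank at most $k$. So the $k$ smallest squared singular values of $B^{1/2}U$ sum to at most $c_mm\le2m^2/\psi_m$. Applying the AM--GM inequality separately to the $k$ largest and the $k$ smallest gives
\[
X^{-2/\ell}\prod_{s=1}^mc_s\psi_s=\det(B^{1/2}U)^2\le(4m)^m\psi_m^{-k}.
\]
On the other hand,
\[
\sum_{s=1}^m\frac1{c_s\psi_s}=\sum_{s=1}^m\frac{c_s-c_{s-1}}{c_s}\le\ln\frac{c_m}{c_0}\le\ln(1+\psi_1).
\]
Another application of AM--GM yields
\begin{equation}\label{eqn:round}
\psi_m^k\le X^{2/\ell}\bigl(4\ln(1+\psi_1)\bigr)^m .
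\end{equation}
Raise this to the power $\ell/m$ and use $\E X^{2/m}\le9\le3^\ell$. Runs with $\psi_m<1$ contribute at most $1$, so
\[
\E\phi_{2k}\le1+\bigl(12\ln(1+\phi_0^{2/\ell})\bigr)^\ell\le\Bigl(\frac{37}\ell\ln(e^\ell+\phi_0)\Bigr)^\ell .
\]
The last step uses $\ln(1+z^2)\le3\ln z$ for $z=(e^\ell+\phi_0)^{1/\ell}\ge e$.

\paragraph{Iteration.} Scale so that $\err^*=1$. The final bound above is concave in $\phi_0$. The restart property and Jensen's inequality therefore give
\begin{equation}\label{eqn:iterate}
\err_{j+2k}\le37\ln(e+\err_j)\qquad\text{for all }j .
\end{equation}
For $\ell=\infty$, take $v_j=x_{i_j}$ and $\psi_j=\err_{j-1}^2$. Then \eqref{eqn:columns} holds and $(\det U)^2=\prod_j\psi_j$. So \eqref{eqn:round} holds without the factor $X^{2/\ell}$, and \eqref{eqn:iterate} follows again.

By Lemma~\ref{lem:crude}, $\err_k\le2^k$. For $z$ above an absolute constant, two applications of the increasing map $z\mapsto37\ln(e+z)$ give at most $\ln z$. The map is concave, and its positive fixed point is below $200$. Hence $O(\log^*k)$ rounds bring the error below $200$. $\hfill\qed$

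\section{Proof of Theorem~\ref{thm:large}(b)}

Fix $\tau=2A$. For a dataset $\mathcal X$, run the algorithm until the cost is zero. Let $J(\mathcal X)$ be the expected number of steps whose selected point is at distance at least $\tau$ from the current subspace. For $\ell=\infty$, take the minimum over all ways of breaking ties.

Suppose that a dataset is a union of mutually orthogonal parts. A selection from one part does not affect distances in the others, and the selections from each part form a run of the algorithm on that part. So $J$ of the union is at least the sum of $J$ over the parts.

\paragraph{Construction.} For $p\ge1$ we build datasets $\mathcal X_p$, integers $k_p$ and numbers $R_p\ge\tau$ such that:
\begin{enumerate}
\item[(i)] $\mathcal X_p$ has exactly $pk_p$ points, each of norm at most $R_p$, and $pk_p\le R_p$;
\item[(ii)] all points are within distance $1$ of some $k_p$-dimensional subspace $W_p$;
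\item[(iii)] $J(\mathcal X_p)\ge pk_p/2$.
\end{enumerate}
For $p=1$, take a single vector of norm $\tau$, with $k_1=1$ and $R_1=\tau$.

Given $\mathcal X_p$, write $R=R_p$. Let $r=(2\ell+6)/(\ell-4)$, or $r=3$ if $\ell=\infty$, and let $D$ be the least power of two with $D\ge(3R)^r$. Since $r>2$, we have $3R<\sqrt D$. Put $k_{p+1}=Dk_p$ and $R_{p+1}=D^{k_{p+1}}$.

Let $\mathcal Y$ be the union of $D$ mutually orthogonal copies of $\mathcal X_p$. Its points are within distance $1$ of $\R^D\otimes W_p$. Tensoring the rows of a normalized Hadamard matrix with an orthonormal basis of $W_p$ gives an orthonormal basis $u_1,\dots,u_{k_{p+1}}$ of this subspace with
\[
|\ip{y}{u_s}|\le R/\sqrt D\qquad\text{for all $y\in\mathcal Y$ and all $s$}.
\]
In new coordinates, take mutually orthogonal vectors $z_1,\dots,z_{k_{p+1}}$ with $|z_s|=D^{k_{p+1}+1-s}$. The dataset $\mathcal X_{p+1}$ consists of the $z_s$ and the lifted points
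\[
\hat y=y+\sum_s\ip{y}{u_s}z_s,\qquad y\in\mathcal Y .
\]

\paragraph{Verification.} Let $W_{p+1}$ be the span of the vectors $u_s+z_s$. Each $z_s$ is within distance $|u_s|=1$ of it. Each $\hat y$ is within distance $|y-\sum_s\ip{y}{u_s}u_s|\le1$ of it. This proves (ii).

Suppose that the points selected so far are $z_1,\dots,z_{s-1}$. Then each $z_{s'}$ with $s'\ge s$ has residual norm $|z_{s'}|$, and each lifted point has residual norm at most
\[
R+\frac R{\sqrt D}\sum_{s'\ge s}|z_{s'}|\le\frac{3R}{\sqrt D}|z_s|<|z_s| .
\]
The case $s=1$ shows that all norms are at most $R_{p+1}$. The number of points is $(p+1)k_{p+1}\le2RD\le R_{p+1}$. This proves (i).

For $\ell=\infty$, the next selected point is $z_s$. For finite $\ell$ there are at most $DR$ lifted points, so the next point differs from $z_s$ with probability at most
\[
2D^{-\ell}+DR\bigl(3R/\sqrt D\bigr)^\ell\le2DR\bigl(3R/\sqrt D\bigr)^\ell .
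\]
There are $k_{p+1}\le DR$ values of $s$. The probability that the run does not begin with $z_1,\dots,z_{k_{p+1}}$ is therefore at most
\[
2R^2(3R)^\ell D^{2-\ell/2}\le\frac{2R^2}{(3R)^3}\le\frac1{3R}\le\frac1{p+2}.
\]
If the run does begin this way, each of these steps counts toward $J$, because $|z_s|\ge D\ge\tau$. The nonzero residuals that remain are exactly $\mathcal Y$. Thus
\[
J(\mathcal X_{p+1})\ge\frac{p+1}{p+2}\Bigl(k_{p+1}+D\,\frac{pk_p}2\Bigr)=\frac{(p+1)k_{p+1}}2 ,
\]
which is (iii).

\paragraph{Conclusion.} For fixed $\ell$, the quantity $\ln R_{p+1}=Dk_p\ln D$ is polynomially bounded in $R_p$. Hence $\log^*R_p\le2p+O(1)$, with a constant that depends on $\ell$ and $A$. Given a sufficiently large $k$, let $p$ be the largest index with $R_p\le k$. Then $p\ge\frac13\log^*k$.

Take $\lfloor k/k_p\rfloor$ mutually orthogonal copies of $\mathcal X_p$. This dataset has at most $pk$ points, all within distance $1$ of a subspace of dimension at most $k$, and it has $J\ge pk/4$. Let $t\le\frac1{24}k\log^*k$, so that $t\le pk/8$. Distances only decrease during a run, so the expected number of points at distance at least $\tau$ from $V_t$ is at least $J-t\ge pk/8$.

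For finite $\ell$, this gives $\E\phi_t\ge\tau^\ell pk/8$, while $\phi^*\le pk$. Since $8^{1/\ell}<2$, we obtain $\err_t>A\,\err^*$. For $\ell=\infty$, it gives $\err_t\ge2A$, while $\err^*\le1$. $\hfill\qed$

\end{document}
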